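# Fixable Sketching of Edit Distance and the Redundancy of Checksum Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch is *fixable* if it can be corrected when a symbol that was already read turns out to be wrong. We study deterministic fixable sketches that restore a binary string of length $n$ from any string within edit distance $k$. We give an explicit sketch of $O(k^3\log^2 n)$ bits with polynomial decoding time. We prove that $\Omega(k^3\log^2 n/\log^8 k)$ bits are necessary for $2\le k\le c\log n$, where $c>0$ is an absolute constant. The same bounds hold for the redundancy of $k$-deletion codes defined by linear congruences on the bits, such as the codes of Varshamov–Tenengolts and Helberg. For every fixed $k\ge2$, the optimum in both problems is therefore $\Theta(\log^2 n)$.

## 1 Introduction

Large files are compared and synchronized through short sketches. Lipsky and Porat [20] gave a sketch of $O(k\log n)$ bits that restores $k$ mismatches, and introduced fixable sketches. A sketch $sk$ is fixable if, when the symbol $x_i$ is changed, the new sketch can be computed from $sk(x)$, the location $i$, and the old and new symbols. They asked for such a sketch for the edit distance $ED$.

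We study the deterministic version of this question, in which the receiver holds the second string. (Remark 2.5 shows why the receiver needs it.) Thus $sk$ is a function of $x$, and it *corrects $k$ edits* if $x$ is determined by $sk(x)$ and any $y$ with $ED(x,y)\le k$. As in [20], we measure:

- the number of bits in the sketch;
- the time to process a symbol or a correction;
- the time to restore $x$.

The simplest fixable sketch is a checksum $\sum_i w_ix_i$, and for checksums the question is much older. Levenshtein [18] showed that the weights $w_i=i$ of Varshamov and Tenengolts [24] correct one deletion with $\log n+O(1)$ bits. Helberg's weights [1, 13] correct several deletions, but they grow exponentially, so the checksum has $\Omega(n)$ bits. Natural attempts to add further checks, such as higher power sums, have failed already for two deletions [11, 23].

We call a set $\{x\in\{0,1\}^n:\sum_i w_ix_i=a\}$ a *checksum code*. The weights may lie in any abelian group, so this includes every system of linear equations and congruences. The redundancy of a code $\mathcal C$ is $n-\log|\mathcal C|$. To our knowledge, for $k=2$ no checksum code of redundancy $n^{o(1)}$ and no deterministic fixable sketch of size $n^{o(1)}$ was known. The only lower bound was $\Omega(\log n)$.

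Much more is known without these restrictions. With randomization, $O(k\log(n/k))$ bits suffice when the receiver holds $y$ [12], and there are small sketches even when both strings are sketched [16]. Deterministically, $O(k\log^2(n/k))$ bits suffice in polynomial time [5, 12]. For fixed $k$ there are efficient codes of redundancy $O(\log n)$ [4, 22], now down to $2k\log n+O_k(1)$ [9], and the coefficient $2k-1$ is attained existentially [6]. These deterministic constructions choose their hash functions according to the string, hash nonlinear features of it, or discard part of a coset.

We show that checksums extend to any fixed number of edits with $O(\log^2 n)$ bits, and that this is optimal. Section 2 gives a fixable sketch of $O(k^3\log^2 n)$ bits for binary strings, which can be written as one integer checksum. Section 3 proves that a checksum for two deletions needs $\Omega(\log^2 n)$ bits. Section 4 shows that the factor $k^3$ is necessary up to logarithms of $k$, for $k\le c\log n$. Section 5 extends the lower bound to all deterministic fixable sketches and all checksum codes. In particular, no linear congruences on the bits define a two-deletion code of redundancy $O(\log n)$.

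Logarithms are in base 2, and $[n]=\{0,\dots,n-1\}$. Two strings of length $n$ are *$k$-confusable* if they are distinct and have a common subsequence of length $n-k$. A sketch *corrects $k$ deletions* if such strings always have different sketches. A code does so if it contains no such pair.

## 2 Fixable Sketching of Edit Distance – The Algorithm

We use the hierarchy of block hashes and Reed–Solomon checks of Irmak, Mihaylov and Suel [14]. As Belazzougui [3] observed, a block hash only has to distinguish nearby shifts of one string. We achieve this with a Varshamov–Tenengolts checksum on every residue class. As in [20], we also use the squares of the symbols.

Let $\Sigma=[|\Sigma|]$ and $1\le k\le n$. By appending zeros to both strings we may assume that $n$ is a power of 2. Fix a prime $q$ with $n^2|\Sigma|^2<q\le 2n^2|\Sigma|^2$.

**The block hash:** For a string $u=u_0u_1\cdots$ of length at most $n$, the vector $h(u)$ lists, for all $1\le s\le 2k$ and $a\in[s]$, the three elements of $\mathbb F_q$
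$$\sum_{j\ge0} u_{a+js},\qquad \sum_{j\ge0} j\,u_{a+js},\qquad \sum_{j\ge0} j\,u_{a+js}^2 .$$

**Claim 2.1** Let $u,u'$ be substrings of one string, of equal length at most $n$, whose starting locations differ by at most $2k$. If $h(u)=h(u')$ then $u=u'$.

*Proof.* All the sums are less than $q$, so they agree as integers. Let $u'$ start $s\ge1$ locations after $u$. On a nonempty residue class modulo $s$, the string $u$ reads $v_0,\dots,v_{r-1}$ and $u'$ reads $v_1,\dots,v_r$. The first sum gives $v_0=v_r$. The function $\varphi(v)=(v-v_r)^2$ is a linear combination of $1,v,v^2$, so the other two sums give
$$0=\sum_{j=0}^{r-1}j\bigl(\varphi(v_j)-\varphi(v_{j+1})\bigr)=\sum_{j=1}^{r-1}(v_j-v_r)^2 .$$
Hence all the $v_j$ are equal, and $u$ and $u'$ agree on the class. ∎

**The sketch:** For each level $d=0,\dots,\log n$, cut $x$ into equal blocks $x^{(1)},\dots,x^{(2^d)}$. Store $\sum_j j^r\,h(x^{(j)})$ for every $r\in[4k]$.

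**Restoring $x$:** Extend $y$ by zeros in both directions. A *copy* for a block with locations $B$ is a substring $y[B+\delta]$ with $|\delta|\le k$. Set $\hat x\leftarrow y_0\cdots y_{n-1}$. For $d=0,\dots,\log n$:

1. Subtract the level-$d$ sketch of $\hat x$ from that of $x$. Use Reed–Solomon syndrome decoding, in each coordinate of $h$, to find the hashes of all level-$d$ blocks of $x$.
2. Replace each block of $\hat x$ whose hash is wrong by a copy with the right hash, if there is one.

At the last level the hashes contain the symbols of $x$. Output them.

**Claim 2.2** If $ED(x,y)\le k$, the procedure outputs $x$.

*Proof.* Call a block of $x$ *clean* if it equals one of its copies. An edit touches at most one block of each level, so at most $k$ blocks of a level are not clean.

We show by induction that after round $d$ every block of $\hat x$ is a copy and every clean block is correct. At the start of a round every block of $\hat x$ is a copy, since half of a copy is a copy. At most $2k$ blocks are wrong, so the $4k$ syndromes suffice for step 1. After step 2 every clean block holds a copy with the right hash. By Claim 2.1 this copy is correct. ∎

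**Theorem 2.3** There is an explicit deterministic fixable sketch of $O(k^3\log n\log(n|\Sigma|))$ bits that corrects $k$ edits. Symbols may arrive in any order. A symbol or a correction takes $O(k^2\log n)$ field operations, and restoring $x$ takes $O(nk^3\log n)$.

*Proof.* The sketch has $O(k^3\log n)$ entries and is a sum of contributions of the pairs $(i,x_i)$. One pair affects $O(k^2)$ entries per level. In a decoding round, computing and decoding the syndromes takes $O(nk)$ operations for each of the $O(k^2)$ coordinates. Testing the copies takes $O(nk^2+k^4)$. ∎

**Corollary 2.4** There are explicit integers $0\le w_i\le n^{O(k^3\log n)}$ such that $\sum_i w_ix_i$ corrects $k$ edits on $\{0,1\}^n$. Some level set of this checksum is a $k$-edit-correcting code of redundancy $O(k^3\log^2 n)$.

*Proof.* For bits $x_i^2=x_i$, so the sketch is linear. Lift its coefficients to $[q]$, and use the coefficients of $x_i$ as the digits of $w_i$ in base $nq$. There are no carries, so the checksum determines the sketch. For the code, take the largest level set. ∎

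**Remark 2.5** A deterministic fixable sketch that decides whether $ED(x,y)\le2$ from $sk(x)$ and $sk(y)$ alone needs $\lfloor n/6\rfloor$ bits. To see this, sketch a concatenation of blocks $00z_j000$. Without knowing $z_j$, fix block $j$ to $01z_j011$ in one copy of the sketch and to $10z_j110$ in another. The two resulting strings are within distance 2 exactly when $z_j=0$, so the sketch determines every $z_j$. Lower bounds of this kind for randomized linear sketches appear in [2].

## 3 Two Deletions – First Lower Bound

Let $w_0,\dots,w_{\ell-1}$ lie in an abelian group $G$. These weights are *$k$-separating* if $k$-confusable strings in $\{0,1\}^\ell$ always have different checksums. They have *size $m$*, for a positive integer $m$, if the sums $\sum_i c_iw_i$ with integers $0\le c_i\le\ell$ take at most $2^m$ values. For example, this holds if $|G|\le2^m$. It implies that
$$\text{the sums }\textstyle\sum_i c_iw_i\text{ with }|c_i|\le\ell\text{ take at most }4^m\text{ values.}\tag{1}$$

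If $m$ is small, the weights satisfy many integer relations. We show that a relation with suitable signs yields a confusable pair, even when its coefficients are large. We develop the tools for general $k$ and then apply them to $k=2$.

**The layout:** Let $N$ be the largest power of 2 with $N^{130}\le\ell$, and assume that $N$ is large. We may assume $m<N$, since otherwise all our lower bounds hold. Fix a positive integer $M<N$. Divide the first $N^{125}M$ locations into *rows* of $M$ consecutive locations, *windows* of $N^{14}$ consecutive rows, and *zones* of $N^{110}$ consecutive windows. The zones are indexed by $\tau\in[N]$.

A *pattern* consists of signs $\sigma_a\in\{\pm1\}$ for $a\in[k]$, and positive divisors $s_\tau$ of $M$, called *shifts*, such that
$$s_0+\sum_{\tau\ge1}|s_\tau-s_{\tau-1}|+s_{N-1}\le 2k.\tag{2}$$
In particular $s_\tau\le k$. Given a pattern, whenever $i$ and $i+s_\tau$ both lie in zone $\tau$ we define
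$$u_i=\sigma_{i\bmod s_\tau}\,(w_{i+s_\tau}-w_i).$$
From now on the weights are $k$-separating and have size $m$.

**Claim 3.1** For every pattern and every nonempty index set $F$, we have $\sum_{i\in F}u_i\ne0$.

*Proof.* Let $p_\tau$ be the string of length $s_\tau$ whose $a$-th bit is $(1-\sigma_a)/2$. Let $b$ repeat $p_\tau$ throughout each zone $\tau$, and be zero after the last zone. Obtain $x$ from $b$ by flipping the bits $i\in F$. Obtain $y$ from $b$ by flipping the corresponding bits $i+s_\tau$. The checksums of $y$ and $x$ differ by $\sum_{i\in F}u_i$, and the strings differ at $\min F$.

In zone $\tau$, the string $x$ reads $z_\tau p_\tau$ and $y$ reads $p_\tau z_\tau$, for the same $z_\tau$. So between $z_\tau$ and $z_{\tau+1}$, one string has $p_\tau$ and the other has $p_{\tau+1}$, and one of these is a prefix of the other. Delete the surplus symbols there, the initial $p_0$ of $y$, and the final $p_{N-1}$ of $x$. The strings become equal. By (2) we deleted at most $k$ symbols from each, so $x$ and $y$ are $k$-confusable. ∎

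Let $H=N^{35}$. A *positive relation* is an equality $\sum_i a_iu_i=0$ with integers $a_i\ge0$ and $0<\sum_i a_i\le H$. We remove multiplicities from such relations with the sunflower lemma [7]: any family of more than $d!\,(H-1)^d$ sets of size $d$ contains $H$ sets whose pairwise intersections all coincide. Its use for equal subset sums is due to Erdős and Sárközy [8].

**Claim 3.2** No pattern has $N^{108}$ positive relations with pairwise disjoint supports.

*Proof.* Suppose there are $T=N^{108}$ of them. List the terms $u_i$ of relation $j$ with repetitions, and append zeros to obtain $V_j\in G^H$. The coordinates of $V_j$ sum to zero.

For a set $E$ of relations, each coordinate of $\sum_{j\in E}V_j$ is a sum of $u_i$ with distinct indices. By (1), this vector takes at most $2^d$ values, where $d=2mH$. Since $T>2d^2H$, we have $\binom Td\ge(T/d)^d>2^d\,d!\,H^d$. Hence some $H$ sets of size $d$ with the same sum form a sunflower. Removing their common part leaves disjoint nonempty sets $E_1,\dots,E_H$ with a common sum $V$.

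For each $r$, take the $r$-th coordinate of every $V_j$ with $j\in E_r$, and discard the appended zeros. We obtain terms $u_i$ with distinct indices, and there is at least one because $E_1\ne\emptyset$. Their total is the sum of the coordinates of $V$, which is zero. This contradicts Claim 3.1. ∎

**Claim 3.3** Let $\mathcal K$ be a family of nonempty subsets of a finite linearly ordered set, such that every set of $d$ elements contains a member of $\mathcal K$. For any $h$, all but fewer than $(2h+1)d$ elements $j$ have the following property. Every set of at most $h$ elements other than $j$ is disjoint from some member of $\mathcal K$ that has size at most $d$ and least element $j$.

*Proof.* For each exceptional $j$ choose a set $Z_j$ witnessing the failure, and join $j$ to the exceptional elements of $Z_j$. This graph has average degree at most $2h$. If it had at least $(2h+1)d$ vertices, Turán's theorem would give an independent set of size $d$. That set contains a member of $\mathcal K$. If $j$ is the least element of this member, then the member avoids $Z_j$, a contradiction. ∎

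Let $W_r=(w_{rM+\alpha})_{\alpha\in[M]}\in G^M$ be the weights of row $r$, and let $J=N^9$.

**Claim 3.4** Every window has rows $r'<r''$ such that $D=W_{r''}-W_{r'}$ satisfies
$$JD=\sum_{r'<r<r''}\lambda_rW_r\qquad\text{with }\lambda_r\in\{0,\pm1\}.$$

*Proof.* Sums of distinct rows take at most $2^{mM}$ values. So any $d=mM+1\le N^2$ rows satisfy a nontrivial relation with coefficients $0,\pm1$. Apply Claim 3.3, with $h=Jd$, to the supports of these relations in the first half of the window. There are at most $3N^{13}$ exceptional rows, so some row $r'$ is not exceptional.

Greedily choose $J$ relations whose first row is $r'$ and whose supports are otherwise disjoint. Adding them with suitable signs expresses $JW_{r'}$ as a combination of later rows of the first half, with coefficients $0,\pm1$. Find $r''$ in the second half in the same way, with the order reversed, and subtract. ∎

**Arrays:** Fix such a vector $D$ in every window. An *array* is a function $c:[N]\times[M]\to\mathbb Z$, and its *norm* is $\sum|c(\tau,\alpha)|$. Once a window is chosen in each zone $\tau$, with vector $D_\tau$, the *value* of $c$ is
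$$\operatorname{val}(c)=\sum_{\tau,\alpha}c(\tau,\alpha)D_\tau(\alpha).$$
A nonzero array *conforms* to a pattern if the following holds for every $\tau$ and $a\in[s_\tau]$. Either $c(\tau,\cdot)$ vanishes on the class $\alpha\equiv a\pmod{s_\tau}$, or its sum over this class is nonzero and has sign $\sigma_a$.

**Lemma 3.5** Let $\mathcal P$ be a set of at most $N^2$ patterns. One can choose a window in each zone so that no array of value 0 and norm less than $N^9$ conforms to a pattern in $\mathcal P$.

*Proof.* Let the $j$-th choice take the $j$-th window of every zone. If all $N^{110}$ choices fail, then $N^{108}$ of them fail for the same pattern. We turn each failing array $c$ into a positive relation supported in the windows of its choice. This contradicts Claim 3.2.

Consider a zone $\tau$ and a class $a$ modulo $s_\tau$ on which $c$ does not vanish. Write $c_\alpha=c(\tau,\alpha)$, and let $C$ be the sum over the class. By Claim 3.4, the contribution of this class to $J\operatorname{val}(c)$ is
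$$JC\,(w_{r''M+a}-w_{r'M+a})+\sum_{r'<r<r''}\lambda_r\sum_{\alpha\equiv a}c_\alpha\,(w_{rM+\alpha}-w_{rM+a}).$$
Expand every difference as a telescoping sum along the class. The first term gives the coefficient $J|C|\ge J$ to each $u_i$ with $i\equiv a$ and $r'M\le i<r''M$. The second term involves only these $u_i$, and changes each coefficient by at most $\sum_\alpha|c_\alpha|<J$. So all these coefficients are positive and at most $2J^2$.

Summing over all zones and classes expresses $J\operatorname{val}(c)=0$ as a nonempty sum of terms $u_i$, with total multiplicity at most $2J^2N^{15}M\le H$. ∎

A list of arrays is *free* if no nontrivial combination of them with integer coefficients in $[-N,N]$ has value 0.

**Claim 3.6** If a free list has $h\le N$ arrays, each of norm at most $N^4$, then $m\ge\frac h2\log N$.

*Proof.* The $(N+1)^h$ combinations with coefficients in $\{0,\dots,N\}$ have distinct values. Apply (1). ∎

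**Theorem 3.7** If $\ell$ weights are 2-separating and have size $m$, then $m=\Omega(\log^2\ell)$.

*Proof.* Let $M=2$. Apply Lemma 3.5 to the patterns with $\sigma=(1,-1)$ whose shifts are 1 up to some zone and 2 after it.

Call an array *even* if it vanishes at $\alpha=1$, and *balanced* if $c(\tau,0)+c(\tau,1)=0$ for all $\tau$. Let $I$ be a dyadic interval of zones, with left half $I^0$ and right half $I^1$. Let $a_I$ equal $(1,0)$ at each zone of $I^0$, and let $b_I$ equal $(1,-1)$ at each zone of $I^1$. Both vanish elsewhere. We say that:

- $a_I$ is *spanned* if $\operatorname{val}(\kappa a_I+c)=0$ for an integer $1\le\kappa\le N$ and an even array $c$ of norm at most $N^3$ supported on $I^1$;
- $b_I$ is *spanned* if $\operatorname{val}(\kappa' b_I+c')=0$ for an integer $1\le\kappa'\le N$ and a balanced array $c'$ of norm at most $N^3$ supported on $I^0$.

They cannot both be spanned. Otherwise the array
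$$(\kappa a_I+c)+2N^3(\kappa'b_I+c')$$
has value 0 and norm less than $N^9$. At each zone of $I^0$ its entries sum to $\kappa>0$. At each zone of $I^1$ its entries have signs $(+,-)$. So it conforms to the pattern whose shift changes in the middle of $I$, contrary to Lemma 3.5.

Start with $I=[N]$. If $a_I$ is not spanned, record it and move to $I^1$. Otherwise record $b_I$ and move to $I^0$. We record $\log N$ arrays, at least half of them of one kind. These form a free list, because in a relation among them the earliest array with a nonzero coefficient would be spanned. Claim 3.6 gives $m\ge\frac14\log^2N$. ∎

## 4 Many Deletions – Second Lower Bound

The last proof found one new array at each scale. We now find nearly $k^3$, indexed by a prime shift, a residue modulo that shift, and an interval of zones.

**Parameters:** Assume that $k$ is large and $\ell\ge2^{Ck}$, for a sufficiently large constant $C$. For a small constant $\varepsilon>0$, put
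$$t=\lceil10\log k\rceil,\qquad p=\frac1{4t},\qquad \Delta=\lceil7\log k\rceil,\qquad R=\Bigl\lfloor\frac{\varepsilon k}{\log^3k}\Bigr\rfloor .$$
Cut the $\Theta(k/\log k)$ primes in $[k/4,k/2]$ into *runs* of $2t$ consecutive primes. At least half of the runs have diameter $O(\log^2k)$. Keep these $K=\Theta(k/\log^2k)$ runs, and split run $g$ into sets $S_g^0,S_g^1$ of $t$ primes each. Let $S^e=\bigcup_gS_g^e$, $S=S^0\cup S^1$ and $M=\prod_{s\in S}s\le2^k$.

The *leaves* of a dyadic interval of zones are its $2^{\Delta+1}$ equal parts. Let $\mathcal P$ consist of the patterns whose shifts lie in $S$ and change at most $k/\log k$ times, always at boundaries of leaves of a single dyadic interval. Then $|\mathcal P|\le N2^{O(k)}\le N^2$. Fix the windows given by Lemma 3.5.

**Forms:** A *form* is an integer function $v(\tau,s,a)$, for $\tau\in[N]$, $s\in S$ and $a\in[s]$, with $\sum_av(\tau,s,a)=0$ for all $\tau,s$. Its norm is $\sum|v|$. Its support is the set of pairs $(\tau,s)$ with $v(\tau,s,\cdot)\ne0$.

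For a *base* $\beta\in[M]$, let $\beta[s,a]\in[M]$ be congruent to $a$ modulo $s$ and to $\beta$ modulo $M/s$. The array $v^\beta$ is obtained by adding each number $v(\tau,s,a)$ to the entry $(\tau,\beta[s,a])$. We write $\operatorname{val}_\beta(v)$ for its value, and $\operatorname{val}_{\beta,s}(v)$ for the contribution of the prime $s$.

At a zone with shift $s$, the terms of all other primes fall into the single class $\beta\bmod s$ and sum to zero there. This lets us treat different primes independently.

**Stages:** We descend from $I=[N]$ through $\Lambda=\lfloor\log N/(\Delta+1)\rfloor$ stages. Each stage receives a type 0, 1 or 2, and passes one leaf of its interval $I$ to the next stage. The halves of $I$ are $I^0$ and $I^1$.

### 4.1 Removing indispensable leaves

Let $U$ be a union of leaves, and let $X\subseteq U$ be a union of at most $k$ leaves. We call $X$ *$\beta$-replaceable in $U$* if the following holds. For every form $v$ of norm at most $N^4$ supported in $X\times S$, there are an integer $1\le\kappa\le N$ and a form $v'$ of norm at most $N^6$ supported in $(U\setminus X)\times S$ with
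$$\operatorname{val}_{\beta,s}(v')=\kappa\operatorname{val}_{\beta,s}(v)\quad\text{for all }s\in S.$$
We may take $v'$ to use only primes that $v$ uses.

A stage begins with $U^e=I^e$ for $e=0,1$. As long as some $X$ fails to be $\beta$-replaceable in $U^e$ for more than a $1/k$ fraction of the bases $\beta$, we delete $X$ from $U^e$. If one half undergoes $k^5$ deletions, the stage ends and has *type 2*. It passes on a remaining leaf of that half, which exists because $2^\Delta>k^6$.

**Claim 4.1** If $\Lambda_2$ stages have type 2, then $m\ge\frac12k^3\Lambda_2\log N$.

*Proof.* Consider the $k^5\Lambda_2$ deletions in the halves that ended these stages. For some $\beta$, at least $h=k^4\Lambda_2\le N$ of them delete a set that is not $\beta$-replaceable. Take witnessing forms $v_1,\dots,v_h$ in order of deletion.

If $v_i$ witnesses the deletion of $X$ from $U$, then all later forms are supported in $(U\setminus X)\times S$. A combination of them with coefficients in $[-N,N]$ has norm at most $N^6$. By considering the first nonzero coefficient, we see that no nontrivial combination of $v_1,\dots,v_h$ with such coefficients has $\operatorname{val}_{\beta,s}=0$ for all $s$. By (1), $(N+1)^h\le4^{m|S|}\le4^{mk}$. ∎

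In every other stage we reach sets $U^0,U^1$ in which each union of at most $k$ leaves is replaceable for at least a $1-1/k$ fraction of the bases. We now consider such a stage.

### 4.2 Every run is rich on one side

Fix a run $g$ and a side $e\in\{0,1\}$. For $0\le d\le\Delta$, cut $I^e$ into $2^d$ equal intervals. Their nonempty intersections with $U^e$ are the *nodes* of depth $d$. Nodes of different depths are regarded as distinct.

A *trial* consists of three independent objects:

- a uniformly random base $\beta$;
- a set $Z$ that contains each pair (node, prime) independently with probability $p$;
- a set $Y$ that contains each element of $[k]$ independently with probability $p$.

Let $A$ be a set of nodes of one depth, and let $P\in A$, $s\in S_g^e$ and $a\in[s]$. Given $\beta$ and $Z$, a *cover* of $(P,s,a)$ relative to $A$ is a form $v$ of norm at most $N^4$, with $\operatorname{val}_\beta(v)=0$, such that:

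1. The vector $f=v(\tau,s,\cdot)$ is the same for all $\tau\in P$, and $f_a\ne0$. We call $f$ the *profile*.
2. Outside $P\times\{s\}$, the support of $v$ lies in the union of $U^{1-e}\times S^e$, of $U^e\times(S^e\setminus S_g^e)$, and of the sets $P'\times\{s'\}$ with $(P',s')\in Z\cap(A\times S_g^e)$.

The trial *covers* $(P,s,a)$ if some cover has its profile supported in $Y\cup\{a\}$. This event does not depend on whether $(P,s)\in Z$ or whether $a\in Y$.

The next three notions are relative to $A$. The triple $(P,s,a)$ is *dead* if it is covered with probability less than $1/2$. The pair $(P,s)$ is *heavy* if at least $ps$ residues $a$ give dead triples. The node $P$ is *bad* if at least $t/2$ primes $s\in S_g^e$ give heavy pairs.

**The refinement:** At depth 0 the only candidate is $U^e$. For $d=0,\dots,\Delta$:

1. Let $A$ be the set of candidates of depth $d$.
2. While $A$ has a node that is bad relative to the current $A$, remove one such node.
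3. Call the remaining nodes *good*. The children of the removed nodes are the candidates of the next depth.

The run $g$ is *rich on side $e$* if at some depth at least $R$ nodes are removed.

To choose signs we need Pajor's lemma [21]: a family $\mathcal F\subseteq\{\pm1\}^E$ shatters at least $|\mathcal F|$ subsets of $E$. Here a subset is shattered if $\mathcal F$ takes all sign patterns on it. The following use of the lemma is modeled on Kozma and Moran [17].

**Claim 4.2** Let $\mathcal U\subseteq\mathbb Z^E$ for a finite set $E$. Suppose that a uniformly random subset of $E$ contains the support of a member of $\mathcal U$ with probability at least $1-\delta$. Then, with probability at least $1-\delta$ over uniform $\sigma\in\{\pm1\}^E$, some $f\in\mathcal U$ has $\sigma_bf_b\ge0$ for all $b\in E$.

*Proof.* Let $\mathcal F$ be the set of $\sigma$ for which there is no such $f$. No member of $\mathcal F$ agrees with the signs of some $f\in\mathcal U$ on its whole support. So a set that contains such a support is not shattered, and $|\mathcal F|\le\delta2^{|E|}$. ∎

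**Lemma 4.3** Every run is rich on at least one side.

*Proof.* Suppose that $g$ is rich on neither side. Then the two sides together have at most $4R(\Delta+1)\le k/\log k$ good nodes. Those on side $e$ partition the nonempty set $U^e\setminus X^e$, where $X^e$ is the union of the fewer than $R$ leaves removed at depth $\Delta$. For a good node, all notions below are relative to the set of good nodes of its side and depth. We construct an array forbidden by Lemma 3.5.

*Choosing the shifts.* Take $t$ independent trials $(\beta^j,Z^j,Y^j)$. We can fix all the $\beta^j$ and $Z^j$ so that:

- (a) For all $e$ and $j$, the set $X^e$ is $\beta^j$-replaceable in $U^e$.
- (b) Every good node $P$ on side $e$ has a prime $s_P\in S_g^e$ such that, for all $j$, $(P,s_P)\notin Z^j$ and $(P,s_P,\beta^j\bmod s_P)$ is not dead.
- (c) For every triple of a good node that is not dead, the probability over $Y^1,\dots,Y^t$ that no trial covers it is at most $k^{-5}$.

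Indeed, (a) fails with probability at most $2t/k$. For (b), a prime whose pair is not heavy is unsuitable with probability at most $2tp=1/2$. These events are independent for different primes, by the Chinese remainder theorem. So (b) fails at a given node with probability at most $2^{-t/2}\le k^{-5}$. For (c), the unconditional probability of not being covered is at most $2^{-t}\le k^{-10}$. By Markov's inequality, (c) fails for a given triple with probability at most $k^{-5}$. There are at most $k^3$ triples, so a union bound applies.

Give the shift $s_P$ to all zones of each good node $P$, and extend the shifts to the remaining zones without additional changes. The left side of (2) is then at most $k+4R(\Delta+1)\cdot O(\log^2k)$. This is at most $2k$ if $\varepsilon$ is small enough. Thus any choice of signs gives a pattern in $\mathcal P$.

*Choosing the signs.* Fix a good node $P$ and a residue $a=\beta^j\bmod s_P$. Consider the profiles of all covers of $(P,s_P,a)$, for all $t$ of the fixed pairs $(\beta^l,Z^l)$. By (b) and (c), with probability at least $1-k^{-5}$ one of them is supported in $\{a\}\cup Y^1\cup\dots\cup Y^t$. The union of the $Y^l$ contains each element independently with probability at most $1/4$. So the same bound holds with a uniformly random set in its place.

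Covers are closed under negation. Therefore, for either value of $\sigma_a$, keeping only the profiles with $\sigma_af_a>0$ loses no supports. Apply Claim 4.2 on $E=[s_P]\setminus\{a\}$. With probability at least $1-k^{-5}$ over $\sigma$, there is a cover whose profile satisfies
$$\sigma_af_a>0\qquad\text{and}\qquad\sigma_bf_b\ge0\ \text{ for all }b\in[s_P].\tag{3}$$
There are at most $kt$ pairs $(P,j)$. Fix a $\sigma$ that works for all of them, and fix one such cover for each pair. Each cover has its own base among $\beta^1,\dots,\beta^t$.

*Leaving $X^0$ and $X^1$.* Write a chosen cover as $v_*+v_0+v_1$, where $v_e$ is its part on the zones of $X^e$. By (a) there are replacements $v_e'$ with multipliers $\kappa_e$. Replace the cover by
$$\kappa_0\kappa_1v_*+\kappa_1v_0'+\kappa_0v_1' .$$
This form has value 0 and norm at most $3N^7$, and it uses only zones of good nodes.

Suppose the cover belongs to a node $P$ on side $e$. Its part on $X^e$ uses only primes in $S^e\setminus S_g^e$, and its part on $X^{1-e}$ uses only primes in $S^e$. So the new form still satisfies conditions 1 and 2 of a cover, and its profile still satisfies (3). The shifts on side $e$ lie in $S_g^e$ and those on the other side lie in $S_g^{1-e}$. Together with (b), this shows that the support of the form contains a pair $(\tau,s_\tau)$ only when $\tau\in P$.

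*The array.* Let $c$ be the sum of the arrays of these forms, each taken with its own base. It has value 0 and norm at most $3ktN^7<N^9$, and it vanishes outside the good nodes.

Let $\tau$ lie in a good node $P$. The terms at $\tau$ with primes other than $s_P$ lie in the classes $\beta^j\bmod s_P$, and contribute zero to every class sum. The terms with the prime $s_P$ come from profiles that satisfy (3). Hence each class $a=\beta^j\bmod s_P$ has a nonzero sum of sign $\sigma_a$. In any other class $b$, every nonzero term has sign $\sigma_b$. So $c$ is nonzero and conforms to the pattern, contradicting Lemma 3.5. ∎

### 4.3 Counting free arrays

By Lemma 4.3, there is a side $e$ on which at least $K/2$ runs are rich. The stage receives *type $e$*, and passes on any leaf contained in the opposite set $U^{1-e}$. This completes the definition of the stages. They do not depend on the outcome of any trial.

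**Lemma 4.4** If $\Lambda_e$ stages have type $e\in\{0,1\}$, then $m=\Omega(\Lambda_ek^3\log N/\log^7k)$.

*Proof.* Draw a trial for each stage of type $e$, using the same $\beta$ in all of them. In such a stage, consider a run $g$ that is rich on side $e$. Take nodes $P_1,\dots,P_R$ removed at one depth, in this order. Let $A_i$ be the set $A$ just before $P_i$ was removed.

For each $s\in S_g^e$ such that $(P_i,s)$ is heavy relative to $A_i$ and belongs to $Z$, do the following. *Select* the residues $a\in Y\cap[s]$ for which the trial does not cover $(P_i,s,a)$ relative to $A_i$. Let $a_0$ be the least selected residue, if there is one. For each other selected residue $a$, list the form that is $1$ on $P_i\times\{(s,a)\}$, is $-1$ on $P_i\times\{(s,a_0)\}$, and is zero elsewhere.

Given that the pair is in $Z$, each dead residue is selected with probability at least $p/2$. So a heavy pair contributes at least $p(p^2s/2-1)$ forms in expectation. Fix an outcome in which the number of listed forms is at least
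$$\Lambda_e\cdot\frac K2\cdot R\cdot\frac t2\cdot p\Bigl(\frac{p^2k}8-1\Bigr)=\Omega\Bigl(\frac{\Lambda_ek^3}{\log^7k}\Bigr).$$
There are at most $N$ forms, each of norm at most $2N$. By Claim 3.6, it remains to show that their arrays with base $\beta$ form a free list.

Suppose that a nontrivial combination $v$, with coefficients in $[-N,N]$, has $\operatorname{val}_\beta(v)=0$. Its norm is at most $2N^3$. Take the earliest stage with a nonzero coefficient, and a run $g$ with a nonzero coefficient in that stage. In this run take a pair $(P_i,s)$ with a nonzero coefficient and with $i$ least.

On $P_i\times\{s\}$, the form $v$ has a constant nonzero profile. The profile is supported on selected residues, and so it is supported in $Y$. The rest of $v$ comes from three sources:

- Other pairs of this run, which lie in $Z\cap(A_i\times S_g^e)$.
- Other runs of this stage, whose forms are supported in $U^e\times(S^e\setminus S_g^e)$.
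- Later stages of type $e$, whose forms are supported in $U^{1-e}\times S^e$.

So the trial covers $(P_i,s,a)$ relative to $A_i$ for some selected residue $a$. This is a contradiction. ∎

**Theorem 4.5** There is a constant $C$ such that, for $k\ge2$ and $\ell\ge2^{Ck}$, any $\ell$ weights that are $k$-separating and have size $m$ satisfy $m=\Omega(k^3\log^2\ell/\log^8k)$.

*Proof.* For bounded $k$ this follows from Theorem 3.7, since $k$-separating weights are 2-separating. For large $k$, some type occurs in at least $\Lambda/3=\Omega(\log\ell/\log k)$ stages. Apply Claim 4.1 or Lemma 4.4. ∎

## 5 Fixable Sketches and Checksum Codes

A fixable sketch need not be a checksum, and a checksum code constrains only one level set of its checksum. We show that each of them still yields separating weights on a short interval. In this section $n$ is large, $\ell=\lfloor n^{1/10}\rfloor\ge k$, and $m<\ell$ is a positive integer. A *block* is one of the $\lfloor n/\ell\rfloor$ consecutive disjoint intervals of length $\ell$.

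Passing to a lattice of indistinguishable differences is standard for streams with unbounded entries [19]. The resulting equivalence with linear sketches fails in general for bounded entries [15]. We use the rest of the string to simulate larger entries on one block. We also need the Steinitz lemma [10]: vectors in $\mathbb R^\ell$ of sup-norm at most $\rho$ that sum to zero can be ordered so that all partial sums have sup-norm at most $\ell\rho$.

**Lemma 5.1** If a deterministic fixable sketch on $\{0,1\}^n$ has $m$ bits and corrects $k$ deletions, then there are $\ell$ weights that are $k$-separating and have size $m$.

*Proof.* Call $x-y$ a *null vector* if $sk(x)=sk(y)$. By fixability, flipping a bit on which $x$ and $y$ agree preserves equality of their sketches. So any two strings whose difference is null have the same sketch.

Any $m+1$ locations contain the support of a nonzero null vector. Claim 3.3, with $d=m+1$ and $h=5\ell^4$, leaves fewer than $11\ell^5$ exceptional locations. Choose a block $B$ that contains none. Let $T=4\ell^2$, and let $e_j$ denote the unit vectors. Greedily choose null vectors $e_j-z_{j,r}$, for $j\in B$ and $1\le r\le T$, such that the $z_{j,r}$ have pairwise disjoint supports outside $B$.

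Let $b$ be the string that is 1 where some $z_{j,r}$ is $-1$, and 0 elsewhere. For $v$ in the box $\{0,\dots,T\}^B$, define
$$b(v)=b+\sum_{j\in B}\sum_{r\le v_j}z_{j,r}\in\{0,1\}^n,\qquad \Phi(v)=sk(b(v)).$$
If $v_j<T$, then $\Phi(v+e_j)=sk(b(v)+e_j)$. Flipping bit $j$ therefore shows that, when $v_j,v_j'<T$,
$$\Phi(v)=\Phi(v')\iff\Phi(v+e_j)=\Phi(v'+e_j).$$
So the equality $\Phi(v)=\Phi(v')$ is preserved by every translation that keeps both points in the box. Also $\Phi(u)=sk(b+u)$ for $u\in\{0,1\}^B$, as we see by exchanging $z_{j,1}$ for $e_j$ one index at a time.

Let $L$ be the lattice generated by the differences $v-v'$ with $v,v'\in\{0,\dots,\ell\}^B$ and $\Phi(v)=\Phi(v')$. Take as weights the images of the $e_j$ in $\mathbb Z^B/L$. They have size $m$, because $\Phi$ takes at most $2^m$ values.

Suppose that $u,u'\in\{0,1\}^B$ and $u-u'\in L$. Write $u-u'$ as a sum of generators. Apply the Steinitz lemma to these generators together with $u'-u$, and rotate the order so that $u'-u$ is last. All partial sums then have sup-norm at most $2\ell^2$. So the corresponding walk from the center of the box stays in the box, and each generator preserves $\Phi$ along it. Translating the endpoints gives $\Phi(u)=\Phi(u')$, that is, $sk(b+u)=sk(b+u')$. Hence $u$ and $u'$ are not $k$-confusable. ∎

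**Lemma 5.2** If a checksum code $\mathcal C\subseteq\{0,1\}^n$ has redundancy at most $m$ and corrects $k$ deletions, then its weights on some block are $k$-separating and have size $2m+1$.

*Proof.* We show that each of the two properties fails on few blocks.

*Separation.* Let $E_0,\dots,E_{\ell-1}$ be the residue classes of locations modulo $\ell$. For $x\in\mathcal C$, let $F_a(x)$ be the set of strings on $E_a$ with the same partial checksum as $x$. The product of the sets $F_a(x)$ is contained in $\mathcal C$.

Let $x$ be uniform in $\mathcal C$. Given its bits outside $E_a$, its restriction to $E_a$ is uniform in $F_a(x)$. The conditional entropy of this restriction is at least $|E_a|-m$, so $\mathbb E\log|F_a(x)|\ge|E_a|-m$. At most $|E_a|-\log|F_a(x)|$ locations are constant on $F_a(x)$. Hence for some $x$ there are at most $\ell m\le\ell^2$ constant locations in total.

A block meets each class exactly once. If it has no constant location, then every string $u$ occurs on it in some codeword. Replacing $u$ by a string $u'$ with the same partial checksum gives a codeword again. So $u$ and $u'$ are not $k$-confusable, and the weights of this block are $k$-separating.

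*Size.* Let $\mu_j$ be the distribution of the checksum of the first $j$ blocks of a uniformly random string, and let $\|\cdot\|$ be the Euclidean norm. Convolution with a probability distribution does not increase this norm. The full checksum takes some value with probability at least $2^{-m}$. Therefore
$$1=\|\mu_0\|^2\ge\|\mu_1\|^2\ge\dots\ge4^{-m}.$$
Put $\delta=1/(4\ell^4)$. All but at most $2m/\delta\le8\ell^5$ blocks $j$ satisfy $\|\mu_j\|^2\ge(1-\delta)\|\mu_{j-1}\|^2$.

Take such a block. Write $\mu=\mu_{j-1}$, and let $\mu^g$ be its translate by $g\in G$. For each weight $w$ of the block, $\mu_j$ is a convolution of $(\mu+\mu^w)/2$ with a probability distribution. So $\|(\mu+\mu^w)/2\|^2\ge(1-\delta)\|\mu\|^2$, and the parallelogram law gives $\|\mu-\mu^w\|\le\|\mu\|/\ell^2$.

Let $g$ be a combination of the weights of the block with coefficients in $\{0,\dots,\ell\}$. The triangle inequality gives $\|\mu-\mu^g\|\le\|\mu\|$, and hence $\langle\mu,\mu^g\rangle\ge\|\mu\|^2/2\ge2^{-2m-1}$. Since $\sum_{g\in G}\langle\mu,\mu^g\rangle=1$, there are at most $2^{2m+1}$ such $g$.

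There are more than $\ell^2+8\ell^5$ blocks, so some block has both properties. ∎

**Theorem 5.3** There is a constant $c>0$ such that, for $2\le k\le c\log n$, each of the following quantities is $O(k^3\log^2n)$ and $\Omega(k^3\log^2n/\log^8k)$:

1. The least size of a deterministic fixable sketch on $\{0,1\}^n$ that corrects $k$ deletions.
2. The least redundancy of a checksum code in $\{0,1\}^n$ that corrects $k$ deletions.

The same holds with edits in place of deletions. For every fixed $k\ge2$, these quantities are $\Theta(\log^2n)$.

*Proof.* The upper bounds are Theorem 2.3 and Corollary 2.4. Correcting edits includes correcting deletions, so it suffices to prove the lower bounds for deletions. Let $m$ be the size, or the redundancy rounded up. If $m\ge\ell$, the bound is immediate for small enough $c$. Otherwise combine Lemma 5.1 or Lemma 5.2 with Theorem 4.5. ∎

## 6 Summary and Open Problems

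For binary strings and $2\le k\le c\log n$, we determined the size of deterministic fixable sketches for $k$ edits, and the redundancy of checksum codes, up to a factor $O(\log^8k)$. For fixed $k\ge2$, the bound $O(k\log n)$ can be reached by giving up determinism or by giving up fixability, but it cannot be reached with both. In terms of a single integer checksum that works for all strings, weights of magnitude $n^{\Theta(\log n)}$ are necessary and sufficient.

Three questions remain. First, our lower bound needs $k\le c\log n$, and we do not know whether the cubic dependence persists for $k=n^{\Omega(1)}$. Second, Lemma 5.1 uses that the sketch is a function of the current string, as in [20]. We have not treated algorithms whose state may also depend on the history of corrections. Finally, our decoder reads all of $y$. It would be interesting to know how fast the edits can be found after $y$ has been preprocessed.
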